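\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Open Problem}

\newcommand{\cut}{\textsc{cut}}
\newcommand{\G}{\mathcal G}
\newcommand{\C}{\mathcal C}
\newcommand{\U}{\mathcal U}
\newcommand{\N}{\mathbb N}

\title{The partition game $\{1,2\}$ and the Thue--Morse sequence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the partition game \cut\ with ruleset $\{1,2\}$, a move splits one heap into two or three heaps. The game is equivalent to {\sc hexadecimal} $\mathbf{0.7F}$, and Dailly, Duch\^ene, Larsson and Paris asked how its Sprague-Grundy sequence behaves. We prove that the sequence follows a formula of Thue--Morse type, except along a single chain of drop-outs, each of which takes the value displaced by the previous one. The chain, which also fixes the coefficients of the formula, is determined recursively; whether it is infinite remains open. We deduce that every nonnegative integer is a Sprague-Grundy value, and that the sequence is not ultimately arithmetic-periodic, even after a change on a set of density zero. The same method gives a closed Thue--Morse formula for {\sc hexadecimal} $\mathbf{0.7F0F}$. It also shows that, for a set of integers $c$ of density $3/8$, the ruleset $\{1,2,c\}$ is purely arithmetic-periodic with least period exponential in $c$.
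\end{abstract}

\section{Introduction}

Two players have some heaps of beans in front of them. In turn, each chooses a heap and splits it into two or three non-empty heaps, and a player who cannot move loses. This paper describes the Sprague-Grundy sequence of this game.

The game belongs to the class \cut\ of Dailly, Duch\^ene, Larsson and Paris~\cite{DDLP}. A \emph{ruleset} is a set $\C\subseteq\N=\{1,2,\ldots\}$, and a move splits one heap into $c+1$ non-empty heaps for some $c\in\C$. As usual~\cite{WW}, the value $\G(H_n)$ of a heap of $n$ beans is the least element of $\N_0=\N\cup\{0\}$ that is not the value of an option, and the value of several heaps is the nim-sum $\oplus$ of their values. A sequence $f$ is \emph{ultimately arithmetic-periodic}, with period $p$ and saltus $s$, if $f(m+p)=f(m)+s$ for all large $m$. It is \emph{purely} so if this holds for all $m$.

Every ruleset examined in~\cite{DDLP} was proved or observed to be ultimately periodic or arithmetic-periodic, with the single exception of $\{1,2\}$. There the values stay close to a line of slope $1/2$, but now and then one drops far below it. Open Problems 5 and 6 of~\cite{DDLP} ask whether every value occurs, whether it occurs exactly twice, and how the sequence behaves.

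It is convenient to measure a heap by the number of places where it can be cut.

\begin{definition}
For $m\in\N_0$, put $f(m)=\G(H_{m+1})$. A \emph{$c$-cut} of $m$ is a tuple $(a_0,\ldots,a_c)$ of nonnegative integers with sum $m-c$. Its \emph{value} is $f(a_0)\oplus\cdots\oplus f(a_c)$.
\end{definition}

Thus $f(m)$ is the least integer that is not the value of a $c$-cut of $m$ with $c\in\C$. For $\C=\{1,2\}$, it is also the value of a heap of $m$ tokens in {\sc hexadecimal} $\mathbf{0.7F}$~\cite{DDLP}.

We now give the formula. Let $M=\{-4,-3\}\cup\N_0$. Each $m\in M$ can be written in exactly one way as $m=8q+r$, with $q\in\N_0$ and $r$ in the first row of the following table.
\[
\begin{array}{c|cccccccc}
r&-4&-3&0&1&2&3&6&7\\ \hline
e_r&1&0&0&1&2&3&3&2
\end{array}
\]
Given bits $\delta_3,\delta_4,\ldots$, write $8q=\sum_{k\ge3}x_k2^k$ in binary, and set
\begin{equation}\label{eq:F}
\theta(q)=\sum_{k\ge 3}\delta_kx_k \bmod 2,\qquad F(8q+r)=4q+\bigl(e_r\oplus\theta(q)\bigr).
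\end{equation}
When all $\delta_k$ equal $1$, $\theta$ is the Thue--Morse sequence $\tau$, the parity of the binary digit sum.

\begin{theorem}\label{thm:main}
Let $\C=\{1,2\}$. There is a finite or infinite sequence of even integers $h_0=-4$, $h_1=4$, $h_2,\ldots$, with $h_{i+1}\ge h_i+10$ for $i\ge1$, that has the following property. Put $\delta_k=0$ if $2^k-4$ is one of the $h_i$, and $\delta_k=1$ otherwise. Then
\[
f(h_i)=F(h_{i-1})\quad\text{for } i\ge1,\qquad f(m)=F(m)\quad\text{for all other } m\ge0 .
\]
No two consecutive bits $\delta_k,\delta_{k+1}$ are both $0$.
\end{theorem}

The two sequences begin as follows.
\[
\begin{array}{c|cccccccccccccccccc}
m&-4&-3&0&1&2&3&4&5&6&7&8&9&10&11&12&13&14&15\\ \hline
F(m)&1&0&0&1&2&3&5&4&3&2&4&5&6&7&8&9&7&6\\
f(m)& & &0&1&2&3&\mathbf 1&4&3&2&4&5&6&7&8&9&7&6
\end{array}
\]
The value $F(4)=5$ is displaced and reappears at $h_2=30$. There it displaces $F(30)=14$, which reappears at $h_3=60$, and so on. We have no closed formula for the $h_i$, but Proposition~\ref{prop:algo} computes each of them efficiently from the earlier ones. The next theorem holds wherever they lie.

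\begin{theorem}\label{thm:conseq}
Let $\C=\{1,2\}$.
\begin{enumerate}[label=(\alph*)]
\item Every nonnegative integer is a value of $f$. The value $0$ occurs once. Every positive value occurs exactly twice, with at most one exception. There is an exception if and only if the sequence $(h_i)$ is finite.
\item For all odd $a\ge1$, even $p\ge2$ and real $\alpha,\beta$, the set of $j\in\N_0$ with $f(a+pj)\ne\alpha j+\beta$ has positive lower density. In particular, $f$ is not ultimately arithmetic-periodic, and cannot be made so by a change on a set of density zero.
\end{enumerate}
\end{theorem}

The method also applies when further moves are allowed. One extra move stops the chain at $h_1$, and leaves a closed formula.

\begin{theorem}\label{thm:hex}
In {\sc hexadecimal} $\mathbf{0.7F0F}$, a heap of $4$ tokens has value $1$. Every other heap of $m=8q+r\ge0$ tokens, with $r$ as in the table above, has value $4q+\bigl(e_r\oplus\tau(\lfloor q/2\rfloor)\bigr)$.
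\end{theorem}

A large extra cut-number can instead restore arithmetic-periodicity, at an exponentially large scale. With the bits of Theorem~\ref{thm:main}, let $\nu(c)$ be the number of $k\ge 3$ such that $\delta_k=0$ and $2^k\le c$. It can be read from the first $c$ values of the game $\{1,2\}$.

\begin{theorem}\label{thm:exp}
Let $\{1,2\}\subsetneq\C$ and $c=\min(\C\setminus\{1,2\})$. Suppose that $c\ge6$, that $c+1\notin\C$, and that there is an integer $t$ with
\begin{equation}\label{eq:hyp}
t\equiv c\pmod 2\qquad\text{and}\qquad 4t-3\le c+\nu(c)\le 4t-1 .
\end{equation}
Then $f$ is purely arithmetic-periodic with period $2^{t+2}-4$ and saltus $2^{t+1}$, and every period of $f$ is a multiple of $2^t-1$. The integers $c$ for which such a $t$ exists have density $3/8$.
\end{theorem}

In Section~\ref{sec:structure} we prove Theorem~\ref{thm:main}, by writing heap sizes in a numeration system with one negative weight. In Section~\ref{sec:conseq} we prove Theorem~\ref{thm:conseq} and show how to compute the drop-outs. Section~\ref{sec:ext} contains the proofs of Theorems~\ref{thm:hex} and~\ref{thm:exp}. Earlier work is reviewed in Section~\ref{sec:review}, and Section~\ref{sec:concl} collects what remains open.

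\section{The structure of the sequence}\label{sec:structure}

We set up the induction so that it serves for all the games of this paper.

\begin{definition}
An \emph{extension} is a heap game in which the options of $m\in\N_0$ are its $1$-cuts, its $2$-cuts, and possibly some \emph{extra} tuples of smaller heaps, and whose Sprague-Grundy sequence $f$ begins with $0,1,2,3,1$.
\end{definition}

The game $\{1,2\}$ is an extension with no extra options. Given an extension, we define for $k\ge3$
\begin{equation}\label{eq:delta}
\delta_k=1\ \text{ if } f(2^k-4)=2^{k-1},\qquad \delta_k=0\ \text{ otherwise},
\end{equation}
and we define $F$ by~\eqref{eq:F}. In particular $\delta_3=0$. Lemma~\ref{lem:special} will show that~\eqref{eq:delta} agrees with the description in Theorem~\ref{thm:main}. An integer $m\ge0$ is \emph{regular} if $f(m)=F(m)$, and is a \emph{drop-out} otherwise.

\subsection{A numeration system}

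Consider the set of \emph{weights}
\[
W=\{1,\,-4,\,6\}\cup\{8,16,32,\ldots\}.
\]
The finite subsets of $W$ form a vector space over $\mathbb F_2$, in which $X+Y$ is the symmetric difference. Let $\sigma(X)$ be the ordinary sum of the elements of $X$. The subsets of $\{1,-4,6\}$ have sums $-4,-3,0,1,2,3,6,7$, so $\sigma$ is a bijection onto $M$. We write $X_m$ for the set with sum $m$.

Note that $\sigma(X)$ is odd if and only if $1\in X$, and that it can be negative only if $-4\in X$. It is never $-1$, $-2$, or less than $-4$. We put
\[
\lambda(X)=F(\sigma(X)),\qquad E=\{1,-4\}=X_{-3}.
\]

\begin{lemma}\label{lem:num}
\begin{enumerate}[label=(\alph*)]
\item We have $\lambda(X+Y)=\lambda(X)\oplus\lambda(Y)$.
\item Each element of $\N_0$ is taken by $F$ exactly once on the even elements of $M$, and exactly once on the odd ones. The kernel of $\lambda$ is $\{\emptyset,E\}$.
\item If $K$ is the set of weights that lie in at least two of $Y_1,Y_2,Y_3$, then
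\[
\sigma(Y_1)+\sigma(Y_2)+\sigma(Y_3)=\sigma(Y_1+Y_2+Y_3)+2\sigma(K).
\]
\item Suppose that $n>m\ge0$, $n\equiv m\pmod2$ and $F(n)<F(m)$. Then either $n=m+2$ and $m\equiv4,5\pmod 8$, or $n=m+4$ and $-4\in X_m$.
\end{enumerate}
\end{lemma}

\begin{proof}
By~\eqref{eq:F} and the table of $e_r$, the map $\lambda$ is the linear map that sends $\{1\}$, $\{-4\}$, $\{6\}$, $\{2^k\}$ to $1$, $1$, $3$, $2^{k-1}+\delta_k$ respectively. This gives (a). Part (b) holds because $e_r$ runs through $0,1,2,3$ on the even $r$, and again on the odd $r$. Part (c) is checked weight by weight.

For (d), the values of $\lfloor F/2\rfloor$ at $8q-4$, $8q-2$, $8q$, $8q+2$ are $2q$, $2q-1$, $2q$, $2q+1$, and they are the same at the following odd numbers. So, up to adding $1$ to both entries, $(m,n)$ is one of $(8q-4,8q-2)$, $(8q-4,8q)$, $(8q+2,8q+6)$.
\end{proof}

\subsection{The chain of drop-outs}

\begin{definition}
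Let $m\ge5$. An extension is \emph{chained below $m$} if its drop-outs less than $m$ are even numbers $4=h_1<\cdots<h_i$, any two of which differ by at least $10$, and $f(h_j)=F(h_{j-1})$ for $1\le j\le i$, where $h_0=-4$.
\end{definition}

Every extension is chained below $5$, since $F$ takes the values $0,1,2,3,5$ on $0,\ldots,4$ and $F(-4)=1$.

Suppose that the game is chained below $m$. We give each $a\in[0,m-1]$ a \emph{label} $Y_a$, namely $Y_a=X_a$ if $a$ is regular, and $Y_a=X_{h_{j-1}}$ if $a=h_j$. Then $f(a)=\lambda(Y_a)$. The \emph{delay} $a-\sigma(Y_a)$ is $0$ if $a$ is regular, and is even and at least $8$ otherwise.

Let $\sigma(X)\equiv m\pmod2$. The sum of the labels of a $c$-cut of $m$ contains the weight $1$ exactly when $m-c$ is odd. By Lemma~\ref{lem:num}(b), it follows that
\begin{equation}\label{eq:labels}
\text{a $c$-cut of $m$ has value $\lambda(X)$ if and only if its labels add up to $X+cE$.}
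\end{equation}
Here $cE$ is $\emptyset$ for even $c$, and $E$ for odd $c$. We first show that the predicted value is never reached.

\begin{lemma}\label{lem:upper}
Suppose that an extension is chained below $m$. Then no $1$-cut of $m$, no $2$-cut of $m$, and no triple of nonnegative integers with sum $m-4$ has value $F(m)$.
\end{lemma}

\begin{proof}
Let $X=X_m$, and suppose that one of these tuples has value $\lambda(X)$. Let $d$ be the sum of the delays of its entries, so that $d=0$ or $d\ge8$.

For a triple with sum $m-2$ or $m-4$, the labels add up to $X$, by parity. By Lemma~\ref{lem:num}(c), the sum of the entries is $m+2\sigma(K)+d$ for some $K$. Hence $\sigma(K)$ is $-1-d/2$ or $-2-d/2$. None of these numbers belongs to $M$.

For a $1$-cut, the two labels add up to $X+E$. Their intersection $K$ is disjoint from $X+E$, so
\begin{equation}\label{eq:KE}
K\cap E\subseteq X .
\end{equation}
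We have $m-1=\sigma(X+E)+2\sigma(K)+d$ and $\sigma(X+E)=m-3-2\sigma(X\cap E)$. Therefore
\[
\sigma(K)=1+\sigma(X\cap E)-d/2 .
\]
If $d=0$, the four possibilities $X\cap E=\emptyset,\{1\},\{-4\},E$ give $\sigma(K)=1,2,-3,-2$. In the first three, $K$ is $\{1\}$, $\{-4,6\}$, $E$ respectively, contrary to~\eqref{eq:KE}. The fourth is impossible. If $d\ge8$, then $\sigma(K)<0$, so $-4\in K$, and $-4\in X$ by~\eqref{eq:KE}. But then $\sigma(K)\le-6$, which is again impossible.
\end{proof}

Next we show that, among the smaller values, only the last displaced one can be missing.

\begin{lemma}\label{lem:step}
Suppose that an extension is chained below $m$, and that no extra option of $m$ has value $F(m)$. Then it is chained below $m+1$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:upper}, $f(m)\le F(m)$. We may assume that $g=f(m)<F(m)$. Let $n\in M$ be the number with $n\equiv m\pmod 2$ and $F(n)=g$, and let $h$ be the last drop-out below $m$. We must prove that $n=h$ and $m\ge h+10$. In each remaining case we obtain a contradiction, usually by exhibiting an option of $m$ with value $g$. Recall that odd numbers below $m$ are regular. Put $\varepsilon=m\bmod2$.

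\medskip\noindent
Case 1: $n<m$ and $n\ne h$. If $n=-3$, then $m$ is odd and $g=0$, and we use the $1$-cut with two equal entries. Otherwise there is an $a\in[0,m-2]$ with $a\equiv m\pmod 2$ and $f(a)=g$. Indeed, we take $a=n$ if $n$ is regular, and $a=h_{j+1}$ if $n=h_j$. The $2$-cut $\bigl(a,\frac{m-2-a}2,\frac{m-2-a}2\bigr)$ has value $g$.

\medskip\noindent
Case 2: $n>m$. We apply Lemma~\ref{lem:num}(d). If $n=m+2$ and $m=8q+4+\varepsilon$, then the $1$-cut $(8q+3,\varepsilon)$ has value $g$, since $e_{6+\varepsilon}=e_3\oplus\varepsilon$.

Otherwise $n=m+4=\sigma(A)+\varepsilon$ for a non-empty set $A\subseteq W\setminus E$, and $g=\lambda(A)\oplus\varepsilon$. If $A$ is the disjoint union of non-empty sets $A_1$ and $A_2$, then
\[
\bigl(\sigma(A_1)-3,\ \sigma(A_2)-3,\ \varepsilon\bigr)
\]
is a $2$-cut of $m$. Its first two entries are odd, with labels $A_1+E$ and $A_2+E$, so its value is $g$.

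If $A$ is a singleton, then $A=\{2^k\}$, because $m\ge5$. Now $F(n)=2^{k-1}+(\delta_k\oplus\varepsilon)$ and $F(m)=F(n)\oplus1$. So $F(n)<F(m)$ forces $\delta_k=\varepsilon$ and $g=2^{k-1}$. If $\varepsilon=0$, then $f(2^k-4)=f(m)=2^{k-1}$, contrary to $\delta_k=0$. If $\varepsilon=1$, then $\delta_k=1$ says that the $1$-cut $(2^k-4,0)$ has value $g$.

\medskip\noindent
Case 3: $n=h$ and $m\le h+8$. We use the following options.
\begin{equation}\label{eq:table}
\begin{array}{c|cccc}
 & m=h+2& m=h+4& m=h+6& m=h+8\\ \hline
-4\notin X_h&(h-4,4,0)&(h+1,1,0)&(h-4,2,6)&(h+1,2,3)\\
-4\in X_h&(h-2,2,0)&(h+1,1,0)&(h+5,0)&(h+1,2,3)
\end{array}
\end{equation}
The first entry of each option is regular, as it is less than $m$, different from $h$, and greater than $h-10$. We always have $F(h+1)=g\oplus1$. In the first row, $h\ge14$, $F(h-4)=g\oplus 1$, $f(4)=1$ and $f(6)=3$. In the second row, $X_{h+5}=X_h+E$, so $F(h+5)=g$.

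It remains to check $m=h+2$ in the second row. Here $h\equiv2$ or $4\pmod 8$. The second possibility would give $F(m)<F(h)=g$. So $h\equiv 2\pmod 8$, and then $F(h-2)=g\oplus2$. Thus each option has value $g$.
\end{proof}

\begin{lemma}\label{lem:special}
Suppose that an extension is chained below $N$, and let $k\ge3$ with $2^k-4<N$. Then $\delta_k=0$ if and only if $2^k-4$ is a drop-out. In that case there is no drop-out $m$ with $2^k-4<m<\min(N,2^{k+1})$.
\end{lemma}

\begin{proof}
Put $h=2^k-4$, so that $F(h)=2^{k-1}+1-\delta_k$. If $\delta_k=1$, then $h$ is regular by~\eqref{eq:delta}. Suppose that $\delta_k=0$. Below $h$, all values of $F$, and hence of $f$, are less than $2^{k-1}$. So $f(h)\le2^{k-1}<F(h)$, and $h$ is a drop-out.

Suppose that the next drop-out $m$ is less than $\min(N,2^{k+1})$. Then $m\ge2^k+6$ and $f(m)=2^{k-1}+1$. Either $m=2^k+2+2j$ with $j$ even, or $m=2^k+6+2j$ with $j$ odd, and in both cases $0<j<2^k-4$. Hence $2^k\notin X_j$. As $h<2^k+j<m$, we get $f(2^k+j)=2^{k-1}\oplus F(j)$. So the $1$-cut $(2^k+j,j+1)$ in the first case, and the $2$-cut $(2^k+j,j,4)$ in the second, has value $2^{k-1}+1$. This is a contradiction.
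\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
There are no extra options, so by Lemma~\ref{lem:step} the game is chained below every $m$. By Lemma~\ref{lem:special}, the bits~\eqref{eq:delta} are those of the statement. If $\delta_k=0$, the same lemma shows that $2^{k+1}-4$ is regular, so $\delta_{k+1}=1$.
\end{proof}

\section{Consequences for the ruleset $\{1,2\}$}\label{sec:conseq}

\subsection{Occurrences of values, and aperiodicity}

\begin{proof}[Proof of Theorem~\ref{thm:conseq}]
(a) We use Lemma~\ref{lem:num}(b). On odd numbers $f=F$, and $F(-3)=0$. So $f$ takes each positive value exactly once there, and does not take the value $0$. On even numbers, $f$ takes the value $F(n)$ exactly once for each even $n\in M$, unless $n$ is the last term of a finite sequence $(h_i)$, in which case it does not take it. Such an exceptional value is positive, since $F(0)=0$ and $0$ is not among the $h_i$.

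(b) Passing to a subprogression, we may assume that $p=8P$. Write $a=8q_0+r$ as in~\eqref{eq:F}. Then
\[
f(a+pj)=4q_0+4Pj+\bigl(e_r\oplus\theta(q_0+Pj)\bigr).
\]
If $\alpha\neq4P$, this differs from $\alpha j+\beta$ for all large $j$. So it suffices to show that $\theta(q_0+Pj)$ takes each of the values $0$ and $1$ on a set of positive lower density.

Let $z$ be the square of the odd part of $P$, and let $2^u\le z<2^{u+1}$. Since $z\equiv1\pmod4$, the binary addition of $z$ and $2^uz$ has exactly one carry, and
\[
z+2^uz=z\oplus2^uz\oplus2^{u+1}.
\]
By Theorem~\ref{thm:main}, infinitely many $\delta_k$ equal $1$. So we can choose $l$ such that $2^l>q_0$, $P$ divides $2^lz$, and $\theta(2^{l+u+1})=1$. As $\theta$ is linear for $\oplus$, one of the three numbers $2^lz$, $2^{l+u}z$, $2^l(z+2^uz)$ has $\theta$-value $1$. Call it $y$. It is a multiple of $P$ and of $2^l$. Hence $q_1=q_0+y$ lies in the progression, and $\theta(q_1)\neq\theta(q_0)$.

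Finally, choose $2^{l'}>q_1$. For every $j\in\N_0$, the values $\theta(q_0+2^{l'}Pj)$ and $\theta(q_1+2^{l'}Pj)$ are different. This gives the required density.

For the last assertion, an ultimately arithmetic-periodic sequence is affine on some infinite arithmetic progression of odd numbers.
\end{proof}

\subsection{Computing the drop-outs}

\begin{prop}\label{prop:algo}
Let $\C=\{1,2\}$ and $i\ge1$. Given $h_1,\ldots,h_i$ and $N\ge h_i$, one can find $h_{i+1}$, or verify that there is no drop-out in $(h_i,N]$, in time polynomial in $i$ and $\log N$. Hence $f(m)$ can be computed in time polynomial in $\log m$ and the number of drop-outs up to $m$.
\end{prop}

\begin{proof}
Put $h=h_i$, $X=X_h$ and $\U=\{E,X_{h_0},\ldots,X_{h_i}\}$. We label the numbers greater than $h$ as if they were regular. The regular labels are then exactly the sets outside $\U$. For even $m\ge h+10$ we have $F(h)<F(m)$, by Lemma~\ref{lem:num}(b,d). So, by~\eqref{eq:labels}, $h_{i+1}$ is the least such $m$ that has neither a $2$-cut with label sum $X$ nor a $1$-cut with label sum $X+E$.

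We first list candidates for $m=h_{i+1}$. Write $m=h+2+2\sigma(K)$ and $D=X+K$. For any partition $D=A\sqcup B$, the sets $X+A$, $X+B$, $K$ add up to $X$, and the weights lying in at least two of them form $K$. By Lemma~\ref{lem:num}(c), they would be the labels of a $2$-cut of $m$ if none of them belonged to $\U$. So one of them does.

Suppose that $K\notin\U$. Take $A\subseteq D$ maximal with $X+A\in\U$, which is possible since $X\in\U$. Then $A\neq D$, and for $b\in D\setminus A$ we get $X+D+A+\{b\}\in\U$. We have shown that
\begin{equation}\label{eq:cand}
K\in\U,\qquad\text{or}\qquad K=X+Y+Y'+\{b\}\ \text{ with } Y,Y'\in\U,\ b\in W .
\end{equation}
This leaves $O(i^2\log N)$ candidates $m\le N$.

To test a candidate, we choose which entries of the cut are drop-outs, and which drop-outs they are, in $O(i^3)$ ways. The other entries must be regular, with a prescribed sum and a prescribed label sum $Z$.
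\begin{itemize}
\item If there is at most one other entry, the check is immediate.
\item If there are two, their labels are $K'+A_1$ and $K'+A_2$. Here $K'$ is determined by the sum and must be disjoint from $Z$, and $Z=A_1\sqcup A_2$. Each member of $\U$ rules out at most $2$ of these $2^{|Z|}$ choices.
\item If there are three, their labels are $K+A_1$, $K+A_2$, $K+A_3$ with $D=A_1\sqcup A_2\sqcup A_3$. Each member of $\U$ rules out at most $3\cdot2^{|D|}$ of these $3^{|D|}$ choices.
\end{itemize}
If $2^{|Z|}>2|\U|$, respectively $(3/2)^{|D|}>3|\U|$, then some choice survives. Otherwise the number of choices is polynomial in $i$, and we try them all.

Once the drop-outs up to $m$ are known, Theorem~\ref{thm:main} gives $f(m)$.
\end{proof}

The following comparison with published data is not used in any proof. The simplest candidates in~\eqref{eq:cand} are $K=X+\{b\}$. If $b$ is the largest weight of $X_h$, this is the step
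\begin{equation}\label{eq:rule}
h\longmapsto 3h+2-2b .
\end{equation}
Start from $4$, use $h\mapsto3h+18$ when $h$ has the form $2^k-4$, and use~\eqref{eq:rule} otherwise. Below $10^5$ this produces
\[
4,\ 30,\ 60,\ 198,\ 340,\ 510,\ 1020,\ 3078,\ 5140,\ 7230,\ 13500,\ 24118,\ 39588,\ 53230,\ 94156 .
\]
Guy and Nowakowski~\cite{GuyN} report $14$ exceptional values of $\mathbf{0.7F}$ in this range, the last being the value $26614$ at $94156$. Our list has $14$ terms after $4$. It makes $\delta_3,\delta_6,\delta_{10}$ the only zero bits in this range, and then~\eqref{eq:F} gives $F(53230)=26614$.

\section{Games with additional moves}\label{sec:ext}

\subsection{A Thue--Morse game in {\sc hexadecimal}}

In $\mathbf{0.7F0F}$, a player either removes one token and leaves at most two heaps, or removes two or four tokens and leaves at most three heaps.

\begin{proof}[Proof of Theorem~\ref{thm:hex}]
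The extra options of $m$ are the triples of nonnegative integers with sum $m-4$. For $m\le4$ the only one is $(0,0,0)$, so the sequence still begins with $0,1,2,3,1$, and the game is an extension. By Lemmas~\ref{lem:upper} and~\ref{lem:step}, it is chained below every $m$.

Suppose that there is a second drop-out $m$. Then $m\ge14$ and $f(m)=F(4)=5$. One of $\frac{m-6}2$ and $\frac{m-8}2$ is an odd number $j\ge3$, and every triple with sum $2j+4$ is an option of $m$. If $j\ne5$, the triple $(5,j-1,j)$ has value $4\oplus1=5$. If $j=5$, the triple $(9,4,1)$ has value $5\oplus1\oplus1=5$. Both contradict $f(m)=5$.

So $4$ is the only drop-out. By Lemma~\ref{lem:special}, $\delta_3=0$ and $\delta_k=1$ for $k\ge4$, that is, $\theta(q)=\tau(\lfloor q/2\rfloor)$.
\end{proof}

\subsection{Partition games with exponential periods}

In this subsection $\C$, $c$ and $t$ are as in Theorem~\ref{thm:exp}. The game $\C$ is an extension, and $f$, $\delta_k$, $F$ now refer to it. Since $c\ge6$ and $\nu(c)\le c-3$, condition~\eqref{eq:hyp} gives $2\le t\le c/2\le c-3$. Put
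\[
p=2^{t+2}-4,\qquad s=2^{t+1},\qquad L=\{6,8,16,\ldots,2^{t+1}\}.
\]
Then $|L|=t$ and $\sigma(L)=p+2$. The subsets of $L\cup E$ are the sets $X$ with $\lambda(X)<s$. Their sums are the elements of $M$ below $p$, together with $p+2$ and $p+3$.

We give each weight of $L$ a \emph{cost}, by $\omega(6)=2$ and $\omega(2^k)=2^k-3-\delta_k$. Thus $b-\omega(b)\in\{3,4\}$ for $b\in L$. For $X\subseteq L\cup E$, let
\[
\omega(X)=\sum_{b\in X\cap L}\omega(b),\qquad \pi(X)=\bigl|X\setminus\{1\}\bigr|\bmod2 .
\]
The map $\pi$ is linear, and $\pi(E)=1$. Finally, let
\[
\eta=\sigma(L)-\omega(L)=4t-\bigl|\{k\in[3,t+1]:\delta_k=0\}\bigr| .
\]
The games $\C$ and $\{1,2\}$ agree below $c$. So they have the same bit $\delta_k$ whenever $2^k\le c$, and any such $k$ is at most $t+1$, as $c<4t\le2^{t+1}$. Hence
\begin{equation}\label{eq:eta}
\eta\le4t-\nu(c)\le c+3 .
\end{equation}

\begin{lemma}\label{lem:belowp}
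The game $\C$ is chained below $p$.
\end{lemma}

\begin{proof}
Suppose that it is chained below $m<p$. We first claim that each $a<m$, with label $Y$, satisfies
\begin{equation}\label{eq:cost}
a\ge\omega(Y)+2\pi(Y).
\end{equation}
If $Y\cap L=\emptyset$, then either $\pi(Y)=0$, or $Y=\{-4\}$ and $a=4$. If $|Y\cap L|\ge2$, then $a\ge\sigma(Y\cap L)-4\ge\omega(Y)+2$. Now let $Y\cap L=\{b\}$. If $-4\notin Y$, then $a\ge b\ge\omega(Y)+3$. If $-4\in Y$, then $\pi(Y)=0$ and $a\ge b-4$. Equality means that $b-4$ is regular, and then $\omega(b)=b-4$ by Lemma~\ref{lem:special}. This proves~\eqref{eq:cost}.

By Lemma~\ref{lem:step}, it suffices to rule out a $c'$-cut of $m$ with value $F(m)$, where $c\le c'\in\C$. Let $X=X_m$ and $u=|L\setminus X|$. Put $\rho=1$ if $-4\in X$, and $\rho=0$ otherwise. Put $\mu=\pi(X+c'E)$. By~\eqref{eq:labels} and~\eqref{eq:cost}, such a cut would give
\[
m-c'\ge\omega(X)+2\mu .
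\]
On the other hand, $m\le\sigma(X\cap L)+1-4\rho\le\omega(X)+\eta-3u+1-4\rho$. With~\eqref{eq:eta} we obtain
\[
c'\le c+4-(3u+4\rho+2\mu).
\]
Since $m<p$, we have $(u,\rho)\neq(0,0)$. Hence $c'\le c+1$, and so $c'=c$. Then $\mu\equiv t-u+\rho+c\equiv u+\rho\pmod2$. It follows that $3u+4\rho+2\mu\ge5$, a contradiction.
\end{proof}

In the next two lemmas, an option is called \emph{simple} if all its entries are less than $p$, except possibly for two equal ones. Its value depends only on $f(0),\ldots,f(p-1)$.

\begin{lemma}\label{lem:build}
Let $X\subseteq L\cup E$ and $m\equiv\sigma(X)\pmod2$. If $m\ge c+\omega(X)+4\pi(X+cE)$, then $m$ has a simple $c$-cut with value $\lambda(X)$. Moreover, $\eta\ge c$.
\end{lemma}

\begin{proof}
For each $b\in X\cap L$, take the entry $\omega(b)$. It is regular, with label $\{b,-4\}$ or $\{b,-4,1\}$. Add the entry $4$, whose label is $\{-4\}$, if $\pi(X+cE)=1$. Add the entry $1$ if what remains of $m-c$ is odd. The labels chosen so far add up to $X+cE$, since their sum has the right elements in $L$, the right value of $\pi$, and the right parity. Split the remainder into two equal entries. We have used at most $t+4\le c+1$ entries, and we complete the cut with zeros.

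Now let $k\le t+1$ satisfy $\delta_k=0$ and $2^k>c$. We claim that $h=2^k-4$ is the last drop-out below $p$. By Lemma~\ref{lem:special}, a next one $m<p$ would satisfy
\[
m\ge2^{k+1}\ge c+(2^k-3)+4 .
\]
By the first part, applied to $X_h=\{2^k,-4\}$, it would have an option of value $F(h)=f(m)$, which is absurd. So there is at most one such $k$, and $\eta\ge4t-\nu(c)-1\ge c$.
\end{proof}

\begin{lemma}\label{lem:cover}
For all $m\ge p$ and $0\le g<s$, there is a simple option of $m$ with value $g$. If $m\ge p+2$, it can be chosen with at least three entries.
\end{lemma}

\begin{proof}
Take $X\subseteq L\cup E$ with $\lambda(X)=g$ and $n=\sigma(X)\equiv m\pmod2$. Put $\mu=\pi(X+cE)$. Since $c+\omega(L)=c+p+2-\eta\le p+2$, Lemma~\ref{lem:build} applies whenever
\begin{equation}\label{eq:thresh}
m\ge p+2-\omega(L\setminus X)+4\mu .
\end{equation}

If $n\in\{p+2,p+3\}$, then $\mu=0$, so this covers $m\ge p+2$. For $m=p+\varepsilon$ with $\varepsilon\in\{0,1\}$, the $1$-cut $(p-1,\varepsilon)$ has value $g$, as in Case 2 of Lemma~\ref{lem:step}.

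Now let $n<p$, and suppose that~\eqref{eq:thresh} fails. We have $\omega(6)=2$, $\omega(8)=5$, and $\omega(b)\ge12$ for $b\ge16$. Therefore $\mu=1$, and $L\setminus X$ is $\emptyset$, $\{6\}$ or $\{8\}$. In particular $n\ge 0$. Unless $n$ is the last drop-out $h$ below $p$, the $2$-cut from Case 1 of Lemma~\ref{lem:step} is simple and has value $g$. If $n=h$, the possibilities are as follows.
\[
\begin{array}{c|ccc}
X&L\cup\{-4\}&L\setminus\{6\}&L\setminus\{8\}\\ \hline
h&p-2&p-4&p-6\\
m&h+2,\ h+4,\ h+6&h+4,\ h+6&h+6
\end{array}
\]
In all of them but one, \eqref{eq:table} gives a simple $2$-cut of value $g$. The exception is $h=p-2$ with $m=h+6$. There we use $(h-8,10,2)$. Its entries are regular, with labels $X+\{8\}$, $\{8,6,-4\}$ and $\{6,-4\}$, which add up to $X$.
\end{proof}

The last step rearranges quotients in the same way as the proof of the AP-test in~\cite{DDLP}.

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
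For $q\ge0$ and $0\le y<p$, put $f^*(qp+y)=qs+f(y)$. By Lemma~\ref{lem:belowp}, $f(y)<s$. So a tuple with entries $q_jp+y_j$ has $f^*$-value $s\bigoplus_jq_j+\bigoplus_jf(y_j)$. We show that $f^*$ satisfies the recursion that defines $f$. Let $m=qp+y$.

An option of $m$ has $\sum q_j\le q$. If its $f^*$-value were $f^*(m)$, then $\bigoplus q_j=q$, so $\sum q_j=q$. The $y_j$ would then form an option of $y$ with value $f(y)$, which is impossible.

Now let $q's+g<f^*(m)$, with $0\le g<s$. We find an option of $m$ with this $f^*$-value.
\begin{itemize}
\item If $q'=q$, then $g<f(y)$. Take an option of $y$ with value $g$, and add $qp$ to one entry.
\item If $q'=q-1$, take an option of $p+y$ with $f^*$-value $g$, by Lemma~\ref{lem:cover}. Its quotients have sum at most $1$ and nim-sum $0$, so they all vanish. Add $q'p$ to one entry.
\item If $q'\le q-2$, take an option of $(q-q')p+y$ with $f^*$-value $g$ and at least three entries, by Lemma~\ref{lem:cover}. Its quotients have nim-sum $0$, hence an even sum $2e$. Replace them by $q',e,e,0,\ldots,0$.
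\end{itemize}
Thus $f=f^*$. Any period $p'$ with saltus $s'$ satisfies $s'/p'=s/p=2^{t-1}/(2^t-1)$, so $2^t-1$ divides $p'$.

Finally, consider eight consecutive integers $c$ on which $\nu$ is constant. For each $d\in\{1,2,3\}$, two of them have $c+\nu(c)$ of the form $4t-d$. These two have the same parity and consecutive values of $t$, so exactly one satisfies~\eqref{eq:hyp}. Since $\nu$ changes only at powers of two, the density is $3/8$.
\end{proof}

For example, $\nu(6)=0$, and we recover the period $12$ and saltus $8$ found for $\{1,2,6\}$ in~\cite{DDLP}. For $8\le c<64$ we have $\nu(c)=1$. So $\{1,2,9\}$ has period $28$, the ruleset $\{1,2,14\}$ has period $60$, and $\{1,2,62\}$ has period $262140$.

\section{A review of related work on {\sc take-and-break}}\label{sec:review}

Dailly, Duch\^ene, Larsson and Paris~\cite{DDLP} solved several infinite families of partition games, and gave a test for pure arithmetic-periodicity. They also noted the equivalence of $\{1,2\}$ with $\mathbf{0.7F}$, and proved that no value occurs more than twice in this game. Their device of padding an option with equal heaps is used throughout this paper. Ellis and Thanatipanonda~\cite{ET} then solved $\{1,2c\}$ for every $c\ge2$, where the period is $12c$ and the saltus is $8$. Theorem~\ref{thm:conseq} shows that the remaining member of this family is of a different nature. Theorem~\ref{thm:exp} shows that three cut-numbers already allow exponential periods, and it settles infinitely many cases of Open Problem 2 of~\cite{DDLP}.

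In {\sc hexadecimal}, tests for arithmetic-periodicity were given by Austin~\cite{Austin} and by Howse and Nowakowski~\cite{HN}. The problem list of Guy and Nowakowski~\cite{GuyN} records that $\mathbf{0.7F}$ tends towards period $8$ and saltus $4$. Theorem~\ref{thm:main} makes this precise: away from the drop-outs, only the last binary digit of the value departs from that pattern.

Two further kinds of behavior are known in {\sc hexadecimal}. In \emph{sapp-regularity}, first reported by Horrocks and Nowakowski~\cite{HoN} for octal games with a pass, periodic and arithmetic-periodic sequences are interlaced. Theorem~\ref{thm:conseq}(b) excludes this for $\mathbf{0.7F}$. \emph{Ruler regularity} was found by Grossman and Nowakowski~\cite{GN}. We do not know of an earlier hexadecimal game whose values are given by the Thue--Morse sequence.

Digit sums do appear elsewhere in the theory, for instance in the coin-turning game {\sc mock turtles}~\cite{WW}. Fox~\cite{Fox} used numeration systems to build an aperiodic subtraction game with bounded values and an infinite subtraction set. The fact that $\tau$ is not constant on any infinite arithmetic progression is classical, and Gelfond~\cite{Gelfond} proved much more. Our proof of Theorem~\ref{thm:conseq}(b) adapts a standard carry argument to the weighted sum $\theta$.

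\section{Conclusion and perspectives}\label{sec:concl}

Table~\ref{tab:recap} gathers the results.

\begin{table}[h]
\centering
\begin{tabular}{|l|l|l|}
\hline
Game & Sprague-Grundy sequence & Result\\ \hline
$\{1,2\}$, or $\mathbf{0.7F}$ & formula~\eqref{eq:F} with one chain of drop-outs & Theorem~\ref{thm:main}\\
 & surjective, not ultimately arithmetic-periodic & Theorem~\ref{thm:conseq}\\ \hline
$\mathbf{0.7F0F}$ & Thue--Morse formula, one exceptional heap & Theorem~\ref{thm:hex}\\ \hline
$\{1,2,c\}$, with $c\ge6$ as in~\eqref{eq:hyp} & period $2^{t+2}-4$, saltus $2^{t+1}$ & Theorem~\ref{thm:exp}\\ \hline
\end{tabular}
\caption{The games treated in this paper.}\label{tab:recap}
\end{table}

What remains unknown about $\{1,2\}$ concerns the chain alone. We have proved neither that it is infinite nor that it has density zero, although the data suggest both. The step~\eqref{eq:rule} multiplies by $3$ and subtracts a power of $2$, so these questions seem related to the binary digits of such orbits.

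\begin{problem}
Is the sequence $(h_i)$ infinite? Does it follow~\eqref{eq:rule} for all large $i$?
\end{problem}

By Theorem~\ref{thm:conseq}(a), the first question is equivalent to asking whether every positive value occurs exactly twice.

For the other residues of $c$, our bounds no longer force the values below $2^{t+1}$ to fill an initial interval. The preperiod observed for $\{1,2,8\}$ in~\cite{DDLP} shows that they need not do so.

\begin{problem}
Is $\{1,2,c\}$ ultimately arithmetic-periodic for every $c\ge3$?
\end{problem}

\end{document}
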